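# ROBUST WIDTH IN REGION-OF-INTEREST TOMOGRAPHY OF PIXEL IMAGES: THE OPTIMAL ORDER OF THE NUMBER OF FINELY SAMPLED VIEWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goossens, Labate and Bodmann bounded the error of region-of-interest (ROI) tomography under an assumed robust width property. We prove this property for parallel-beam projections of $N\times N$ pixel images with the $\ell^1$ prior, and an analogous inequality for total variation and mixed differences. For sparsity level $K$ and an ROI of radius $aN$, it suffices, with high probability, to take $O(a^{-1}\sqrt K)$ randomly jittered truncated views. The detector pitch must be below a very small threshold that does not depend on $N$. The resulting error bounds cover the entire field of view, are linear in the noise, and are uniform in $N$. The order $a^{-1}\sqrt K$ is optimal for such bounds. With $O_\varepsilon(a^{-1}K^{1/2+\varepsilon})$ views, the inverse pitch and the noise constant are polynomial in $K/a$. With the finer pitch, an $\ell^1$ error bound persists down to the optimal order of $a^{-1}\log K$ views.

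## 1. Introduction

In region-of-interest computed tomography (ROI CT), the beam is restricted to rays that meet a small part of the object. This lowers the dose, but a general density is no longer determined by the data [14], so prior information is needed.

Piecewise constant and piecewise polynomial densities can be recovered exactly inside the ROI [11, 16], and a stability estimate is known for densities that are polynomial there [10]. These results use a continuum of views. For finitely many *untruncated* views, Alberti, Felisi, Santacesaria and Trapasso [1] recover wavelet-sparse images from a number of angles proportional to the sparsity, up to logarithms. Dossal, Duval and Poon [4] treat a fixed configuration of point sources, and Petra and Schnörr [15] give an average-case analysis based on expanders.

Our starting point is Theorem 3.4 of Goossens, Labate and Bodmann [7]. It bounds the error inside and outside the ROI, provided that the measurement operator has the *robust width property* (RWP) of Cahill and Mixon [3]. No robust width constants are derived in [7] from the scanning geometry, and its authors expect exterior reconstruction to require impractically strong sparsity.

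We remove the robust width hypothesis for pixel images, finely sampled parallel beams and three standard priors. The ROI radius $aN$ and the sparsity level $K$ are arbitrary. For the pixel prior, we show that the number of views needed for a robust width guarantee uniform in the resolution $N$ has exact order $\sqrt K/a$. An $\ell^1$ form of the guarantee needs exactly the order $(\log K)/a$, and therefore holds far beyond the range of the RWP.

These counts are sublinear in $K$, in contrast with [1]. The priors are different, however, and we pay with fine detector sampling and a large noise constant. We do not treat the ridgelet prior or the fan-beam geometry of [7].

The proofs count how often points of a finite set lie on nearly the same ray. The use of algebraically independent directions goes back to Matoušek, Přívětivý and Škovroň [13], who showed that $k$ such directions determine sets of $2^{ck/\log k}$ points; see also [12]. The passage from counting to $\ell^1$ estimates adapts the expander argument of [2], and taking second differences of the projections is an idea from local tomography [6].

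Sec. 2 describes the model and Sec. 3 states the guarantees. Sec. 4 derives them from collision bounds, and Sec. 5 shows that the view counts are optimal. The longer proofs are in the Appendix.

## 2. Data fidelity and consistency for sampled projections

An *image* is a real function $f$ on $\mathbb Z^2$ supported in $\{0,\dots,N-1\}^2$. We identify it with the density equal to $f(k)$ on $k+[0,1)^2$. The ROI is an open disk with center $p\in[0,N]^2$ and radius $aN$, where $0<a\le1$.

Fix distinct angles $\theta_1,\dots,\theta_m\in(0,\pi)\setminus\{\pi/2\}$ and put $e_i=(\cos\theta_i,\sin\theta_i)$. The detector has pitch $\kappa\in(0,1]$ and nodes $\tau_j=\tau_0+j\kappa$, $j\in\mathbb Z$, with any offset $\tau_0$. The projection operator is
$$Wf(i,j)=\kappa\int_{x\cdot e_i=\tau_j}f .$$
The mask $M$ keeps the entries with $|\tau_j-p\cdot e_i|<aN$. All norms are unweighted sequence norms. A pixel meets at most $3/\kappa$ rays per view, in chords of length at most $\sqrt2$, so
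$$\|Wf\|_2\le\sqrt{6m\kappa}\,\|f\|_1. \tag{1}$$

Let $U_1,U_2$ be the unit shifts, with $U_1f(k)=f(k-(1,0))$, and let $\Delta_j=I-U_j$. The prior is $\|Df\|_1$, where
$$D=I,\qquad D=(\Delta_1,\Delta_2),\qquad\text{or}\qquad D=\Delta_1\Delta_2 .$$
We write $\|u\|_{(s)}$ for the sum of the $s$ largest moduli of entries of $u$, and $\sigma_K(u)=\|u\|_1-\|u\|_{(K)}$.

The data are $y_0=MWf^\natural+\nu$, with $\|\nu\|_2\le\alpha$. Following [7], we consider
$$\min_{(y,f)}\|Df\|_1\quad\text{subject to}\quad\|My-y_0\|_2\le\alpha,\quad\|y-Wf\|_2\le\beta. \tag{2}$$
A *$\delta$-solution* is a feasible pair whose objective exceeds the infimum by at most $\delta$.

**Definition 2.1.** Distinct points $k,l\in\mathbb Z^2$ *$\lambda$-collide in view $i$* if $|(k-l)\cdot e_i|<2\lambda$. Put $\lambda_s=(sm)^{-40s^2}$. The angles are *typical* if $\theta_i\in[(i-1)\pi/m,i\pi/m)$ for each $i$ and the following hold.

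- **(T1)** The slopes $t_i=-\cot\theta_i$ are algebraically independent over $\mathbb Q$.
- **(T2)** For all $s\ge2$ and $E\subset\mathbb Z^2$ with $|E|\le s$, there is an injection $k\mapsto k'$ of $E$ into $\mathbb R^2$ such that $(k'-l')\cdot e_i=0$ whenever $k,l$ $\lambda_s$-collide in view $i$.
- **(T3)** $|k\cdot e_i|\ge(30m^2|k|^2)^{-1}$ for all $i$ and all $k\in\mathbb Z^2\setminus\{0\}$.

**Lemma 2.2.** *Angles drawn independently and uniformly from these $m$ intervals are typical with probability at least $1-1/m$.*

*Proof.* See Appendix A.1. □

## 3. Robust width and reconstruction guarantees

The measurement operator in [7] is $\Phi(y,f)=(y-Wf,My)$.

**Definition 3.1** ([3, 7]). $\Phi$ has the $(\rho,\eta)$-RWP for a seminorm $\|\cdot\|_\#$ if $\|x\|_2<\rho\|x\|_\#$ for every $x\ne0$ with $\|\Phi x\|_2\le\eta\|x\|_2$.

For $K$-sparse images and $\|(y,f)\|_\#=\|f\|_1$, Theorem 3.4 of [7] assumes this property with $\rho<1/(2\sqrt K)$. Our first theorem proves it. Below, $C$ is a sufficiently large absolute constant, and $C_\varepsilon$ depends only on $\varepsilon>0$.

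**Theorem 3.2. Robust width.** *Let the angles be typical and let $K\ge2$. Assume one of the following:*

- **(A)** $m\ge Ca^{-1}\sqrt K$ *and* $\kappa\le(Km)^{-CK^2}$;
- **(B)** $m\ge C_\varepsilon a^{-1}K^{1/2+\varepsilon}$ *and* $\kappa\le m^{-C_\varepsilon}$.

*Then for every $N$, every ROI center, each of the three operators $D$ and every image $h$,*
$$\|Dh\|_2\le\frac{\|Dh\|_1}{10\sqrt K}+\kappa^{-3}\|MWh\|_2. \tag{3}$$
*Moreover, $\Phi$ has the RWP for $\|(y,f)\|_\#=\|f\|_1$ with $\rho=1/(4\sqrt K)$ and $\eta=\kappa^3/4$.*

**Theorem 3.3. Reconstruction in the whole field of view.** *Under the assumptions of Theorem 3.2, for every image $f^\natural$, every $\delta$-solution $(y^*,f^*)$ of (2) satisfies*
$$\|D(f^*-f^\natural)\|_2\le\frac{\sigma_K(Df^\natural)+\delta}{4\sqrt K}+3\kappa^{-3}(\alpha+\beta). \tag{4}$$
*If $D=I$, the same bound holds for $\|y^*-Wf^\natural\|_2$.*

**Theorem 3.4. Reconstruction beyond robust width.** *Let the angles be typical and let $K\ge2$. Assume either (B) or*

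- **(C)** $m\ge Ca^{-1}\log K$ *and* $\kappa\le(Km)^{-CK^2}$.

*Then for every $N$, ROI center, $D$ and $f^\natural$, every $\delta$-solution of (2) satisfies*
$$\|D(f^*-f^\natural)\|_1\le4\sigma_K(Df^\natural)+2\delta+8\kappa^{-3}(\alpha+\beta). \tag{5}$$

The proofs are in Sec. 4.

**Remark 1.** Neither $m$ nor $\kappa$ depends on $N$. For fixed $K$ and $a$, there are $O(N)$ measurements and $N^2$ unknowns. With the smallest $m$ and the largest $\kappa$ allowed in (B), both $1/\kappa$ and the noise constant are polynomial in $K/a$.

**Example 1.** A linear combination of the indicators of $k$ grid rectangles has at most $4k$ nonzero mixed differences. An image with $k$ nonzero Haar coefficients, at any scales, has at most $9k$. Take $D=\Delta_1\Delta_2$, $K\ge9k$ and $\alpha=\beta=\delta=0$. Under (C), such images are recovered exactly, including their parts outside the ROI.

## 4. From collision bounds to error bounds

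For a finite set $E\subset\mathbb Z^2$, let $c_\lambda(E)$ count the pairs $(k,i)$ for which $k\in E$ $\lambda$-collides in view $i$ with another point of $E$. Put
$$\Gamma_\lambda(n)=\max_{1\le|E|\le n}c_\lambda(E)/|E| .$$

**Lemma 4.1.** *Let the angles be typical.*

1. *If $s\ge2$ and $\lambda\le\lambda_s$, then $\Gamma_\lambda(n)\le39\log_2n$ for $n\le s$.*
2. *If $r\ge1$ is an integer and $\lambda\le\lambda_{10r+2}$, then $\Gamma_\lambda(n)\le C_rn^{1/2+1/(2r)}$ for all $n$, where $C_r$ depends only on $r$.*

*Proof.* See Appendices A.2 and A.3. □

**Proposition 4.2.** *Let the angles be typical, $am\ge64$ and $d=\lfloor am/8\rfloor$. Let $L\ge1$ be an integer, $0<\lambda\le1$ and $\kappa\le\lambda(mL)^{-8}$. Then for all $N,p,D,h$ and $1\le s\le L$,*
$$\|Dh\|_{(s)}\le\Big(\frac{16\,\Gamma_\lambda(2s)}d+\frac{4s}L\Big)\|Dh\|_1+\frac{\kappa^{-3}}L\|MWh\|_2. \tag{6}$$

*Proof.* See Appendix A.4. □

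In the next three proofs, $L=10^4K$. Under (A) or (C), take $\lambda=\lambda_{2L}$. Under (B), take $\lambda=\lambda_{10r+2}$ with $r=\lceil1/(2\varepsilon)\rceil$. For large $C$ and $C_\varepsilon$, Proposition 4.2 applies in each case.

*Proof of Theorem 3.2.* Let $u_1\ge u_2\ge\cdots$ be the moduli of the entries of $Dh$. For $s\le L$, use $u_s\le\|Dh\|_{(s)}/s$ and (6). For $s>L$, use $u_s\le\|Dh\|_1/s$. The triangle inequality in $\ell^2$ gives
$$\|Dh\|_2\le\Big(\frac{16G}d+\frac5{\sqrt L}\Big)\|Dh\|_1+\kappa^{-3}\|MWh\|_2,\qquad G^2=\sum_{s\le L}\frac{\Gamma_\lambda(2s)^2}{s^2}.$$
By Lemma 4.1, $G=O(1)$ under (A) and $G=O_\varepsilon(K^\varepsilon)$ under (B). In both cases $d\ge320G\sqrt K$, which proves (3).

For $x=(y,f)$ we have $\|MWf\|_2\le\sqrt2\|\Phi x\|_2$. Also $\sqrt{6m\kappa}\le1/(100\sqrt K)$. Hence (1) and (3) give
$$\|x\|_2\le\|f\|_2+\|Wf\|_2+\|\Phi x\|_2\le\frac{\|f\|_1}{9\sqrt K}+2\kappa^{-3}\|\Phi x\|_2 .$$
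If $\|\Phi x\|_2\le\kappa^3\|x\|_2/4$, then $\|x\|_2\le2\|f\|_1/(9\sqrt K)$, and the RWP follows. □

*Proof of Theorem 3.3.* Put $h=f^*-f^\natural$ and $\sigma=\sigma_K(Df^\natural)$. The constraints give $\|MWh\|_2\le2\alpha+\beta$. Since $(Wf^\natural,f^\natural)$ is feasible, $\|Df^*\|_1\le\|Df^\natural\|_1+\delta$. Splitting this inequality over the $K$ largest entries of $Df^\natural$ and the rest yields
$$\|Dh\|_1\le2\|Dh\|_{(K)}+2\sigma+\delta. \tag{7}$$
Insert (7) and $\|Dh\|_{(K)}\le\sqrt K\|Dh\|_2$ into (3). This gives
$$\|Dh\|_2\le\frac{2\sigma+\delta}{8\sqrt K}+\frac54\kappa^{-3}(2\alpha+\beta),$$
which implies (4). If $D=I$, then (1) and (7) give
$$\|y^*-Wf^\natural\|_2\le\beta+\frac{\|h\|_2}{50}+\frac{\sigma+\delta}{50\sqrt K},$$
and this is at most the right side of (4). □

*Proof of Theorem 3.4.* By Lemma 4.1, $d\ge100\,\Gamma_\lambda(2K)$. So (6) gives $\|Dh\|_{(K)}\le\frac14\|Dh\|_1+\kappa^{-3}(2\alpha+\beta)$. Combine this with (7). □

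## 5. Optimality and discussion

The next theorem shows that the orders of $m$ in (A) and (C) cannot be lowered by other angles, finer detectors or other algorithms.

**Theorem 5.1.** *Fix any angles and pitch as in Sec. 2, a radius $aN$, and a center $Np_0$ with $p_0\in[0,1]^2$. Let $K\ge8$, and let $\rho,\eta,A,B>0$ be independent of $N$.*

1. *If $\Phi$ has the $(\rho,\eta)$-RWP for $\|(y,f)\|_\#=\|f\|_1$ for all large $N$, then $m\ge(\rho^{-1}-1)/(3a)$.*
2. *If, for all large $N$, some method guarantees $\|D(f^*-f^\natural)\|_2\le A\sigma_K(Df^\natural)/\sqrt K+B\alpha$ for all images and noise levels, then $m\ge\sqrt K/(12Aa)$.*
3. *If, for all large $N$, some method guarantees $\|D(f^*-f^\natural)\|_2\le B\alpha$ at all noise levels whenever $Df^\natural$ is $K$-sparse, then $m\ge(\log_2K)/(9a)$.*

*Proof.* See Appendix A.5. □

For the pixel prior, an RWP uniform in $N$ therefore reaches sparsity of order $(am)^2$ and no more. Theorem 3.4 reaches sparsity exponential in $am$.

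There is no conflict with nonuniqueness for general densities. Pixel corners leave a trace in every view whose measured rays cover them, and fine sampling detects it. For an object that is not a pixel image, the projected discretization error must be counted in $\alpha$.

## 6. Conclusion

For pixel images and finely sampled parallel beams, the robust width hypothesis of [7] holds for the $\ell^1$ prior at every ROI radius and sparsity level, with a number of views of optimal order. Our constants are polynomial after a loss of $K^\varepsilon$ in the number of views. We have not determined whether that loss can be removed.

## References

[1] G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso, Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, *Proc. Allerton Conference*, 2008.

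[3] J. Cahill and D. G. Mixon, Robust width: a characterization of uniformly stable and robust compressed sensing, arXiv:1408.4409.

[4] C. Dossal, V. Duval and C. Poon, Sampling the Fourier transform along radial lines, arXiv:1612.06752.

[5] P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.*, **35** (1960), 85–90.

[6] A. Faridani, E. L. Ritman and K. T. Smith, Local tomography, *SIAM J. Appl. Math.*, **52** (1992), 459–484.

[7] B. Goossens, D. Labate and B. G. Bodmann, Robust and stable region-of-interest tomographic reconstruction using a robust width prior, *Inverse Probl. Imaging*, **14** (2020).

[8] V. Guruswami, P. Manohar and J. Mosheiff, $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices, *Proc. CCC*, 2022.

[9] O. Janzer, Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles, *Israel J. Math.*, **253** (2023).

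[10] E. Katsevich, A. Katsevich and G. Wang, Stability of the interior problem with polynomial attenuation in the region of interest, *Inverse Problems*, **28** (2012), 065022.

[11] E. Klann, E. T. Quinto and R. Ramlau, Wavelet methods for a weighted sparsity penalty for region of interest tomography, *Inverse Problems*, **31** (2015), 025001.

[12] C. G. Lester and R. H. Sørensen, How many sorted projections determine any $n$ points in $k$ dimensions?, arXiv:2611.06470.

[13] J. Matoušek, A. Přívětivý and P. Škovroň, How many points can be reconstructed from $k$ projections?, *SIAM J. Discrete Math.*, **22** (2008), 1605–1623.

[14] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[15] S. Petra and C. Schnörr, Average case recovery analysis of tomographic compressive sensing, arXiv:1208.5894.

[16] J. P. Ward, M. Lee, J. C. Ye and M. Unser, Interior tomography using 1D generalized total variation. Part I, *SIAM J. Imaging Sci.*, **8** (2015), 226–247.

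## Appendix

### A.1. Proof of Lemma 2.2

Condition (T1) holds almost surely.

For $k\ne0$ and $0<\epsilon<1$, the angles with $|k\cdot e|<\epsilon|k|$ have total length at most $\pi\epsilon$. Some $\theta_i$ falls among them with probability at most $m\epsilon$. Take $\epsilon=(30m^2|k|^3)^{-1}$ and use $\sum_{k\ne0}|k|^{-3}<14$. Then (T3) fails with probability at most $1/(2m)$.

For (T2), let $\mathcal B_s$ be the matrix of the linear forms $(x_u-x_v)\cdot e_i$, $u<v$, in the variables $x_1,\dots,x_s\in\mathbb R^2$. It has at most $(sm)^{6s}$ minors. After multiplication by $4^s$ and a monomial, each minor is a polynomial in $\zeta_i=e^{\mathrm i\theta_i}$ with Gaussian integer coefficients. Its degrees in the separate variables sum to at most $4s$.

A nonzero Gaussian integer polynomial whose separate degrees sum to $n$ has modulus at least $\epsilon^n$, except with probability $nm\epsilon$. To see this, factor it in the last variable and apply induction to the leading coefficient. A given root is within $\epsilon$ of that variable with probability at most $m\epsilon$.

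Take $\epsilon=(sm)^{-9s}$. Outside an event of probability $\sum_{s\ge2}4(sm)^{1-3s}\le1/(2m)$, every nonzero minor of every $\mathcal B_s$ has modulus at least $4^{-s}(sm)^{-36s^2}$.

Now let $x$ list the points of $E$, and let $B$ consist of the rows that correspond to its collisions. Then $\|Bx\|_\infty<2\lambda_s$. Choose a nonsingular square submatrix of $B$ of maximal order. Let $z$, supported on its columns, solve $Bz=Bx$ on its rows. These rows span the row space, so $B(x-z)=0$. The rows have length $\sqrt2$, so Cramer's rule and Hadamard's inequality give
$$\|z\|_\infty\le2s\cdot2^s\cdot2\lambda_s\cdot4^s(sm)^{36s^2}<\tfrac12 .$$
The points listed by $x-z$ are therefore distinct. □

### A.2. Proof of Lemma 4.1(1)

In view $i$, sort $E$ by $k\cdot e_i$ and split it into runs at gaps of at least $2\lambda$. Pair consecutive points within each run. This gives matchings $G_i$ of colliding pairs with
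$$c_\lambda(E)\le3\sum_i|G_i|. \tag{8}$$

Let $|E|\le s$. By (T2), we can move the points so that they stay distinct and each edge of $G_i$ has slope $t_i$. These conditions form a linear system over the infinite field $\mathbb Q(t_1,\dots,t_m)$. None of the equalities between two points is forced by the system, so it has a solution with distinct points over that field. After clearing denominators, the coordinates lie in $\mathbb Q[t_1,\dots,t_m]$, which is a polynomial ring by (T1).

For a map $\phi$ on a set of size $n$, with fibers $F$, define
$$H(\phi)=\sum_F|F|\log_2\frac n{|F|},\qquad \ell(\phi)=n-\max_F|F|,\qquad b(\phi)=\min\{n,4\ell(\phi)\}.$$
Thus $H/n$ is Shannon entropy, $\ell\le H\le n\log_2n$, and $H$ does not increase under restriction. By (8), it suffices to prove the following claim.

**Claim.** *Let $w=(w_1,w_2):V\to\mathbb Q[t_1,\dots,t_m]^2$ be any map on a set of size $n$. Let $G_1,\dots,G_m$ be matchings on $V$ such that each edge $uv\in G_i$ satisfies*
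$$w(u)\ne w(v),\qquad w_2(u)-w_2(v)=t_i\,(w_1(u)-w_1(v)).$$
*Then $e:=\sum_i|G_i|\le8H(w_2)+5H(w)-b(w)$.*

We use induction on $m+n$. The right side is nonnegative, so we may assume that $m\ge1$ and that $w$ is not constant.

*Case 1: a fiber $F$ of $w$ has more than $n/2$ elements.* Put $V'=V\setminus F$ and $\ell=|V'|$. There are no edges inside $F$. Each vertex of $V'$ has at most one edge to $F$, because the slope determines the matching. Also $H(w)\ge H(w|_{V'})+\ell$. Induction on $V'$ gives
$$e\le\ell+8H(w_2)+5(H(w)-\ell),$$
which suffices.

*Case 2: all fibers have at most $n/2$ elements.* Then $b(w)=n$. Translate $w$ so that it vanishes somewhere, and divide by the largest power of $t_m$ that divides all its values. The map $\bar w$ obtained by setting $t_m=0$ is then not constant. Call its fibers $V_c$.

Let $e^*$ count the edges of $G_m$ between different fibers. Apply induction to each $w|_{V_c}$ with its internal edges. Apply it also to $\bar w$ with the edges of $G_1,\dots,G_{m-1}$ between different fibers. The chain rule gives
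$$H(w)=H(\bar w)+\sum_cH(w|_{V_c}),\qquad H(w_2)=H(\bar w_2)+\sum_cH(w_2|_{V_c})+J,$$
where
$$J=\sum_c|V_c|\,\mathrm{KL}(\nu_c\,\|\,\nu_c')\ge0 .$$
Here $\nu_c$ is the distribution of $w_2$ on $V_c$, $\nu_c'$ is its distribution on the fiber of $\bar w_2$ containing $V_c$, and the divergence is in bits. It remains to show that
$$e^*\le8J+b(\bar w)+\sum_cb(w|_{V_c})-n. \tag{9}$$

Suppose some $|V_c|>3n/4$, and put $\ell=n-|V_c|$. Then $e^*\le\ell$ and $b(\bar w)=4\ell$. Also $b(w|_{V_c})=n-\ell$, since fibers of $w$ have at most $n/2$ elements. So (9) holds.

Otherwise $b(\bar w)=n$. Call $u\in V_c$ *dominant* if its $w$-fiber contains more than three quarters of $V_c$. The number of other vertices of $V_c$ is at most $b(w|_{V_c})$. Hence $\sum_cb(w|_{V_c})$ bounds the number of edges counted by $e^*$ that have a nondominant endpoint.

For a remaining edge $uv$, the relation with slope $t_m$ gives $\bar w_2(u)=\bar w_2(v)$ and $w_2(u)\ne w_2(v)$. So one endpoint, say $u\in V_c$, has $\nu_c'(w_2(u))\le1/2$, whereas $\nu_c(w_2(u))>3/4$. Pinsker's inequality gives $\mathrm{KL}(\nu_c\|\nu_c')\ge1/8$. Charge the edge to $u$. Each $V_c$ receives at most $|V_c|$ charges, so there are at most $8J$ such edges. This proves (9). □

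### A.3. Proof of Lemma 4.1(2)

Let $|E|=n$, take the matchings in (8), and give $G_i$ color $i$. By (T2), no pair collides in two views. The union is therefore a simple, properly edge-colored graph.

As in work on blow-ups of cycles [9], we form an auxiliary graph on ordered pairs of distinct points. Join $(u,u')$ to $(v,v')$ if $uv,u'v,uv',u'v'$ are edges of four different colors. A pair $P$ with $\xi(P)$ common neighbors has auxiliary degree at least $\xi(P)(\xi(P)-3)$. Call an auxiliary walk of length $r$ *rainbow* if its $4r$ colors are distinct.

*Step 1: at most $F_r$ rainbow walks join two given pairs, where $F_r$ depends only on $r$.* A walk from a given pair is determined by its set of $4r$ items (position, color). The sunflower lemma [5] states that among more than $k!(q-1)^k$ sets of size $k$, some $q$ have all pairwise intersections equal to one kernel. The parts outside the kernel are called petals.

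If there are too many walks, we find a sunflower with $5(16r^2+1)$ petals. Each petal shares a color with at most $16r^2$ others. So five petals have pairwise disjoint color sets, all of the same positive size and disjoint from the colors of the kernel. The five walks contain at most $10r+2$ points. By (T2), we may assume that these points stay distinct and their edges have exactly the prescribed slopes.

Let $\Pi_{ij}$ be the projection onto the line of slope $t_i$ along the line of slope $t_j$. Suppose $uv,u'v,uv',u'v'$ have colors $i_1,i_2,i_3,i_4$. Then
$$v'-v=(\Pi_{i_3i_4}-\Pi_{i_1i_2})(u'-u).$$
This matrix is invertible. Indeed, if the two projections of a vector agree, both vanish, since $i_1\ne i_3$. The vector then vanishes, since $i_2\ne i_4$. Each walk thus gives an identity
$$B_r\cdots B_1z_0=z_r, \tag{10}$$
where $z_0,z_r\in\mathbb R^2$ are the difference vectors of the two given pairs and the $B_j$ are invertible.

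Let $\mathbb F$ be the field generated by the kernel slopes and the four coordinates of $z_0,z_r$. By (T1), adjoining these four numbers lowers the transcendence degree of all the petal slopes by at most four. So the slopes of one of the five petals are algebraically independent over $\mathbb F$. For that walk, (10) is an identity of rational functions in the petal slopes. It therefore survives a small change in one of them.

That slope occurs in just one projection $\Pi$, in one factor $B_j$. Put $z=B_{j-1}\cdots B_1z_0$. The vectors $\Pi z$ and $z-\Pi z$ are edge vectors, hence nonzero, so $\Pi z$ determines both slopes of $\Pi$. Changing the slope therefore changes $B_jz$. Since the later factors are invertible, it changes the left side of (10), a contradiction.

*Step 2: counting.* Put $R=2(F_rn^2)^{1/r}$. Repeatedly delete a pair $P$ if, for some set $Z$ of at most $8r$ points, fewer than $R$ of its remaining auxiliary neighbors avoid $Z$. Each deletion removes at most $R+16r\xi(P)$ auxiliary edges.

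Suppose some pair survives. At each step of a walk from it, at most $8r$ points are joined to the current pair by colors already used. There are therefore at least $R^r>F_rn^2$ rainbow walks from that pair, contrary to Step 1. So all pairs are deleted, and
$$\tfrac12\sum_P\xi(P)(\xi(P)-3)\le n^2R+16r\sum_P\xi(P).$$
By Cauchy–Schwarz, $\sum_P\xi(P)=O_r(n^{2+1/r})$. This sum equals $\sum_{v\in E}\deg v\,(\deg v-1)$. The average degree is therefore $O_r(n^{1/2+1/(2r)})$, and (8) finishes the proof. □

### A.4. Proof of Proposition 4.2

Say that view $i$ *sees* $x$ if $|(x-p)\cdot e_i|\le aN/2$. If $|x-p|\le2N$, the angles that see $x$ contain an arc of length $a/2$ modulo $\pi$. So at least $am/(2\pi)-2\ge d$ views see $x$.

Put $\mu=\Delta_1\Delta_2h$ and $\Lambda(t)=(1-|t|)_+$. As distributions, $\partial_1\partial_2h=\sum_k\mu(k)\delta_k$. The projections of $h$ are continuous, so we may test against a hat function of $x\cdot e_i$. This gives
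$$\sum_k\mu(k)\Lambda\Big(\frac{k\cdot e_i-\tau_j}\kappa\Big)=\frac{\cos\theta_i\sin\theta_i}{\kappa^2}\big(Wh(i,j+1)-2Wh(i,j)+Wh(i,j-1)\big). \tag{11}$$

*Small grids.* Suppose $aN<16L$, so that $N<mL/4$. By (T3), the projections of the points of $\{0,\dots,N\}^2$ are $2\kappa$-separated in every view. Given such a point $k$, choose a view that sees it, and add (11) over the two nodes that bracket $k\cdot e_i$. The left side becomes $\mu(k)$. All rays used are measured, since $2\kappa<aN/2$. Thus $\|\mu\|_\infty\le4\kappa^{-2}\|MWh\|_2$. As $\|h\|_\infty\le\|\mu\|_1$, we get
$$\|Dh\|_1\le64N^4\kappa^{-2}\|MWh\|_2,$$
which implies (6).

From now on, $aN\ge16L$. Let $u$ be one of $h,\Delta_1h,\Delta_2h,\mu$. In each case $\|\mu\|_1\le4\|u\|_1$.

*Step 1: localization.* Put $A_j=L^{-1}\sum_{l=1}^LU_j^l$ and $g=(I-A_1)(I-A_2)u$. Then
$$\|g\|_1\le4\|u\|_1,\qquad\|g-u\|_\infty\le3\|u\|_1/L. \tag{12}$$
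Since $I-A_j=\Delta_j\sum_{l=0}^{L-1}(1-l/L)U_j^l$, we can write $g=q*\mu$, with $q$ supported in $\{0,\dots,L\}^2$ and $\|q\|_1\le4L^2$. The support of $g$ lies within $2N$ of $p$.

*Step 2: test functions.* List the support as $k_1,k_2,\dots$ in order of decreasing $|g|$. Let $T$ consist of the first $s$ points, or all of them if there are fewer. Let $\chi(l)$ count the views in which $l$ $\lambda$-collides with an earlier point of $T$. Write $\Gamma=\Gamma_\lambda(2s)$.

For $t\le s$, we have $\sum_{j\le t}\chi(k_j)\le t\Gamma$. For $t>s$, split $k_{s+1},\dots,k_t$ into at most $t/s$ blocks of size at most $s$. Applying the definition of $\Gamma$ to the union of $T$ with each block gives $\sum_{j\le t}\chi(k_j)\le2t\Gamma$. Summation by parts yields
$$\sum_l\chi(l)|g(l)|\le2\Gamma\|g\|_1 .$$

For each $k\in T$, select $d$ views that see it. Call a selected pair $(k,i)$ *leading* if $k$ collides with no earlier point in view $i$. Define
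$$\phi_i(\tau)=\sum_{k:\,(k,i)\text{ leading}}\operatorname{sgn}g(k)\,\Lambda\Big(\frac{\tau-k\cdot e_i}\lambda\Big).$$
These hats do not overlap, so $|\phi_i|\le1$ and $\phi_i$ is $\lambda^{-1}$-Lipschitz.

Each $k\in T$ is leading in at least $d-\chi(k)$ views. If $(l,i)$ is not leading and $\phi_i(l\cdot e_i)\ne0$, then $l$ collides in view $i$ with a leading point, which must precede it. Hence
$$\Sigma:=\sum_{i,l}g(l)\phi_i(l\cdot e_i)\ge d\|g\|_{(s)}-2\sum_l\chi(l)|g(l)|\ge d\|g\|_{(s)}-4\Gamma\|g\|_1. \tag{13}$$

*Step 3: bounding $\Sigma$ by the data.* We have
$$\Sigma=\sum_vq(v)\sum_{i,k}\mu(k)\,\phi_i(k\cdot e_i+v\cdot e_i).$$
Fix $v$, and replace each $\phi_i(\cdot+v\cdot e_i)$ by its piecewise linear interpolant at the nodes $\tau_j$. The inner sum changes by at most $m\kappa\lambda^{-1}\|\mu\|_1$.

The interpolants have at most $3sd/\kappa$ nonzero nodal values in total, each of modulus at most one. These nodes and their neighbors are within $aN/2+\lambda+\sqrt2L+\kappa<aN$ of $p\cdot e_i$, so they are measured. By (11) and Cauchy–Schwarz,
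$$|\Sigma|\le4L^2\Big(\frac{m\kappa}\lambda\|\mu\|_1+4\sqrt{sd}\,\kappa^{-5/2}\|MWh\|_2\Big).$$
Together with (12) and (13), this gives
$$\|u\|_{(s)}\le\Big(\frac{16\Gamma}d+\frac{3s}L+\frac{16mL^2\kappa}\lambda\Big)\|u\|_1+16L^2\sqrt s\,\kappa^{-5/2}\|MWh\|_2 .$$
For $D=(\Delta_1,\Delta_2)$, add the bounds for the two components. The assumption on $\kappa$ gives $16mL^2\kappa/\lambda\le1/L$ and $32L^{5/2}\kappa^{-5/2}\le\kappa^{-3}/L$, so (6) follows. □

### A.5. Proof of Theorem 5.1

Each strip $|(x-p_0)\cdot e_i|\le a$ covers area less than $3a$ of the unit square. So there is a point $x_0\in(0,1)^2$ for which the set $\mathcal J$ of strips containing it has $|\mathcal J|\le3am$. Translate any fixed, finitely supported $h$ to a lattice point nearest $Nx_0$. For large $N$ it is an image, and its measured data vanish in all views outside $\mathcal J$.

Let $\|h\|_{[i]}$ be the supremum, over detector offsets, of the $\ell^2$ norm of $Wh(i,\cdot)$. This seminorm is translation invariant. The projection of one pixel is Lipschitz and compactly supported. Writing $\mathbf 1_v$ for the pixel at $v$, we therefore have
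$$\|\mathbf 1_0\|_{[i]}\le C',\qquad\|\mathbf 1_0-\mathbf 1_v\|_{[i]}\le C'|v\cdot e_i|,$$
where $C'$ depends only on the angles and the pitch. By Dirichlet's approximation theorem, for each $i$ and $\epsilon>0$ there are arbitrarily long $v\in\mathbb Z^2$ with $|v\cdot e_i|<\epsilon$.

For parts 1 and 2 we use a vector in the spirit of the obstructions for sparse matrices in [8]. For each $i\in\mathcal J$, choose such vectors $v_{i1},\dots,v_{in}$ of length at least 2. Let their lengths grow so fast that, in every other view, the projections of these $n$ pixels are disjoint. Put
$$h=\mathbf 1_0-\frac1n\sum_{i\in\mathcal J}\sum_{l=1}^n\mathbf 1_{v_{il}} .$$
For $i\in\mathcal J$ we get $\|h\|_{[i]}\le C'(\epsilon+m/\sqrt n)$. So, after translation, $\|MWh\|_2$ can be made arbitrarily small. On the other hand,
$$\|Dh\|_2\ge1,\qquad\|h\|_1\le1+3am,\qquad\sigma_K(Dh)\le12am .$$

Applying the RWP to $(Wh,h)$ gives $1\le\rho(1+3am)$, which is part 1. For part 2, take $\alpha=\|MWh\|_2$. The data $y_0=0$ are compatible with both $0$ and $h$, so $1\le12Aam/\sqrt K+2B\alpha$. Let $\alpha\to0$.

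For part 3 we use the classical cube construction (see [13]). Choose one nonzero $v_i$ with $|v_i\cdot e_i|<\epsilon$ for each $i\in\mathcal J$, and let $h$ be the convolution of the sequences $\mathbf 1_0-\mathbf 1_{v_i}$. Then $\|h\|_{[i]}\le2^{|\mathcal J|}C'\epsilon$ for $i\in\mathcal J$. The sequence $Dh$ is nonzero, integer valued and $2^{|\mathcal J|+2}$-sparse. If $2^{|\mathcal J|+2}\le K$, comparison with the zero image gives $1\le2B\alpha$ for arbitrarily small $\alpha$, which is impossible. Hence $3am>\log_2K-2\ge\frac13\log_2K$. □
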